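# $L_p$ estimation of the diffusion coefficient without a lower bound on the local time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly elliptic scalar diffusion is observed at the times $i/n$ of $[0,1]$. Its squared diffusion coefficient has a bounded derivative and, on a compact interval around the starting point, lies in a ball of $B_{sq\infty}$ with $s>1+1/q$. For $1\le p<\infty$ we find the exact order of the minimax integrated $p$th-power risk over all the points of the interval that the path visits. The classical order $n^{-sp/(1+2s)}$ holds if and only if $p<2+1/s$. It becomes $n^{-(sp+1)/(2s+2)}$ for $2+1/s<p<1+q(s+1)$, and a third rate takes over for larger $p$. All logarithmic factors are determined. For $p>2+1/s$, these orders are attained without knowledge of $s$ or $q$, given an upper bound on $s$.

*Keywords:* adaptive estimation; Besov spaces; diffusion processes; discrete observations; local time; minimax rates

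## 1. Introduction

### 1.1. Motivation

Suppose that the solution of
$$dX_t=b(t,X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0,\quad t\in[0,1],\tag{1.1}$$
is recorded at the times $i/n$, and that $a=\sigma^2$ is to be estimated on a compact interval $D$. The amount of data near $x$ is measured by the local time $L^x$, the density of the occupation measure of the path. It is random, and it vanishes at both ends of the range.

Florens-Zmirou (1993) gave a consistent estimator at visited points. Hoffmann (1999) worked conditionally on $\{\inf_DL^x\ge\nu\}$, with $\nu>0$ fixed. He showed that the minimax $L_p$ risk over a ball of $B_{sp\infty}$ has order $n^{-sp/(1+2s)}$, the upper bound holding for $s>1+1/p$ and the lower bound for $s>2$. Jacod (2000) reached the same rate with kernels, and Hoffmann (2001) studied random normalizations for Lipschitz coefficients. Chorowski (2018) treated $H^1$ coefficients at high and low frequency, again with a fixed lower bound on the local time in the first case. Ella-Mintsa (2025) obtained the classical rate for quadratic risks over Hölder classes.

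The conditioning event is not observed, and it discards the paths and the points for which estimation is hardest. We know of no earlier result giving the order of the $L_p$ risk for all $p$ once it is removed. We work under Hoffmann's assumptions, with $x_0$ interior to $D$ and with a Besov index $q$ that may differ from $p$. For $s>1+1/q$ we obtain the following.

1. The minimax risk on the whole visited part of $D$ has the order (3.1) below, which has five regimes. The same order holds on $D$, conditionally on the path covering $D$.
2. For $p<1+q(s+1)$, and so whenever $q=p$, we find the order of the risk on $\{L^x\ge\nu\}$, uniformly in $0\le\nu\le\nu_0$. The estimator does not use $\nu$.
3. For $p>2+1/s$, adaptation to $q$ and to $s$ in a bounded range costs no logarithm.

### 1.2. Outline

We begin with the heuristics. A bump of width $h$ and height $\delta$, placed where the local time is $\ell$, is probed by about $nh\ell$ observations. It cannot be detected if $nh\ell\delta^2$ is small. A given point is visited with local time of order $\ell$ with probability of order $\ell$. Moreover, crossing an interval of length $h$ already leaves a local time of order $h$. With $\delta=h^s$, the level $\ell$ should therefore contribute
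$$\ell\,(n\ell)^{-sp/(1+2s)},\qquad n^{-1/(2s+2)}\le\ell\le1.$$
The smallest levels dominate as soon as $p>2+1/s$.

The closest results concern regression with a design density that vanishes at a fixed point: see Gaïffas (2005) for pointwise risk and Antoniadis *et al.* (2014) for $L_2$ risk. Duffy (2017) gives uniform rates for an integrated regressor on domains containing most of the sample. Our problem differs in two ways.

(1) Gaps in the design are rare events which depend on the noise. Hölder's inequality would lose a power of their probability. Proposition 3 separates the two without this loss.

(2) The gaps are located at random, while $a$ is fixed. The roughness of $a$ elsewhere thus says what to expect in a gap. This is why the logarithmic price of pointwise adaptation (Lepski 1990) does not appear.

Several devices are borrowed. Keeping the first visits to each box comes from Hoffmann (1999). Level-dependent thresholds that remove logarithms are due to Delyon and Juditsky (1996). Our data-driven thresholds imitate the false discovery rate rule of Abramovich *et al.* (2006). The aggregation step is a variant of the intersection of confidence intervals (Goldenshluger and Nemirovski 1997). The lower bounds use Assouad's method, with sparse alternatives in the spirit of Donoho *et al.* (1996).

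### 1.3. Contents

The model is specified in Section 2. The estimator and the results are in Section 3, and they are proved in Sections 4 and 5. Section 6 lists what remains open. Appendix 1 contains the estimates on sample paths and on Besov spaces.

## 2. Statistical model

We observe $X^{(n)}=(X_0,X_{1/n},\dots,X_1)$. Let $D=[0,1]$ and $x_0\in(0,1)$. Fix $1\le p<\infty$, $1\le q\le\infty$, $s>1+1/q$, and an integer $d$ with $s<d+1$. Put $s'=s-1/q$. The space $B_{sq\infty}(D)$ consists of the restrictions to $D$ of functions of $B_{sq\infty}(\mathbb R)$.

**Assumption 1.** *The function $a=\sigma^2$ belongs to*
$$V=\{a\in\mathscr C^1(\mathbb R):\ M_0\le a\le M_1,\ \|a'\|_\infty\le M_2,\ \|a\|_{B_{sq\infty}(D)}\le M_3\},$$
*where $0<M_0<1<M_1$, $M_2>0$ and $M_3>\|1\|_{B_{sq\infty}(D)}$.*

**Assumption 2.** *The drift is Borel and $|b(t,x)|\le\tilde M(1+|x|)$.*

Equation (1.1) then has a unique solution in law, with filtration $(\mathscr F_t)$. Set
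$$D_0=D\cap X([0,1]),\qquad D_\nu=\{x\in D:\ L^x\ge\nu\}\quad(\nu>0).$$

**Definition 1.** *The risks of an estimator $\hat a$ are*
$$R_n(\hat a,\nu)=\sup_{a,b}\mathrm E\int_{D_\nu}|\hat a-a|^p\,dx,\qquad R^c_n(\hat a)=\sup_{a,b}\mathrm E\Big(\int_D|\hat a-a|^p\,dx\ \Big|\ D_0=D\Big),$$
*the suprema being taken under Assumptions 1 and 2.*

**Remarks.**

(1) Hoffmann's risk is the loss on $D$ conditioned on $\{D_\nu=D\}$. It is at most $R_n(\hat a,\nu)/\inf_{a,b}P(D_\nu=D)$, and $R_n^c$ is its case $\nu=0$.

(2) By (A.2), $P(D_0=D)$ is bounded below. Hence $R_n^c(\hat a)\le CR_n(\hat a,0)$.

The constants $c,C$ never depend on $n,\nu,a$ or $b$, and $n$ is assumed large. Dyadic intervals are closed subintervals of $D$. We write $kI$ for the interval concentric with $I$ and $k$ times as long.

## 3. Main results

Define
$$p_1=2+\frac1s,\quad p_2=1+q(s+1),\quad r=\frac{sp}{1+2s},\quad r_1=\frac{sp+1}{2s+2},\quad r_2=\frac{s'p+2}{2s'+2},$$
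and
$$\Psi_n=\begin{cases}n^{-r},&p<p_1,\\ n^{-1}\log n,&p=p_1,\\ n^{-r_1},&p_1<p<p_2,\\ (\log n/n)^{r_2}\log n,&p=p_2,\\ (\log n/n)^{r_2},&p>p_2.\end{cases}\tag{3.1}$$
For real $m>0$ and $0\le\nu\le1$, let
$$h_m=(1\vee m)^{-1/(2s+2)},\qquad\phi_m(\nu)=m^{-r}\int_{\nu\vee h_m}^2\ell^{-r}\,d\ell.$$
Note that $\phi_n(0)\asymp\Psi_n$ when $p<p_2$, and that $\phi_n(0)\le C\Psi_n$ always.

### 3.1. Lower bounds

**Proposition 1.** *Under Assumptions 1 and 2 there are $C_1,\nu_0>0$ such that, for large $n$ and every estimator $\hat a$,*

(i) $R_n(\hat a,\nu)\ge C_1\phi_n(\nu)$ *for all $0\le\nu\le\nu_0$;*

(ii) $R_n(\hat a,0)\wedge R_n^c(\hat a)\ge C_1\Psi_n$.

### 3.2. Upper bounds

#### 3.2.1. Local fits

Cut each dyadic interval $I$ into $2d+1$ equal closed *cells*. Call $I$ *$K$-full* if each of its cells contains more than $K$ observations. By convention, intervals shorter than $1/n$ are never full.

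Let $Y_i=n(X_{(i+1)/n}-X_{i/n})^2$. If a cell $J$ contains more than $K$ observations, let $\mu_{J,K}$ be the empirical distribution of the first $K$ of them. Let $\bar Y_{J,K}$ be the mean of the corresponding $Y_i$.

Below, polynomials have degree at most $d$. If $\mu_J$ is a probability on $J$, then $\int P\,d\mu_J$ is a value taken by $P$ on $J$. The $d+1$ odd-numbered cells of $I$ are separated, so Lagrange's formula gives a constant $C_d$ with
$$\sup_{3I}|P|\le C_d\max_{J\text{ odd}}\Big|\int P\,d\mu_J\Big|.\tag{3.2}$$
A $K$-full interval $I$ therefore carries a unique polynomial $\hat P_{I,K}$ with $\int\hat P_{I,K}\,d\mu_{J,K}=\bar Y_{J,K}$ on its odd cells. Put $c_0=1/(2C_d+1)$ and $c_1=c_0/(4C_d+1)$.

#### 3.2.2. Construction of the estimator

The *scales* are the dyadic numbers $h\in[1/n,1/\log n]$. The *accuracies* are the numbers $\delta_k=M_12^{-k}$, $1\le k\le k_n$, where $k_n$ is the last index with $\delta_k\ge n^{-1/2}\log^3n$. Given a constant $A\ge1$ and integer thresholds $\Lambda(h,\delta)$, set
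$$K(h,\delta)=\lceil A\Lambda(h,\delta)/\delta^2\rceil.$$

Let $I(x,h)$ be the dyadic interval of length $h$ containing $x$; dyadic rationals $x$ may be ignored. Its *neighbours* are the adjacent dyadic intervals of the same length. The scale $h$ is *available* at $x$ if a neighbour $I'$ of $I(x,h)$ is $K(h,\delta)$-full. Select the smallest available scale and put
$$\check a_\delta(x)=\hat P_{I',K(h,\delta)}(x),$$
using the left neighbour if both are full. If no scale is available, put $\check a_\delta(x)=0$.

**Definition 2.** *Let $\tilde a_0=0$ and $\delta_0=M_1$. For $1\le k\le k_n$, let $\tilde a_k(x)$ be the point of $[\tilde a_{k-1}(x)-\delta_{k-1},\tilde a_{k-1}(x)+\delta_{k-1}]$ nearest to $\check a_{\delta_k}(x)$. The estimator is $\hat a_n=\tilde a_{k_n}$.*

We use two rules for the thresholds. The first depends on $s$:
$$\Lambda_s(h,\delta)=1+\lceil\log_+(\delta/h^s)\rceil.$$

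The second does not. Let $K^*=\lceil A\delta^{-2}\log n\rceil$. Say that a dyadic interval $I$ is *flagged* if no polynomial $P$ satisfies
$$\Big|\bar Y_{J,K^*}-\int P\,d\mu_{J,K^*}\Big|\le2c_1\delta$$
for all the cells $J$ of all the $K^*$-full dyadic intervals contained in $3I$. Let $\hat\rho(h,\delta)$ be the fraction of flagged intervals of length $h$, and set
$$\hat\Lambda(h,\delta)=\Big\lceil\log n\wedge\min_{m\ge1}\Big(m+\log\frac1{\hat\rho(2^mh,\delta)}\Big)\Big\rceil.$$
The minimum runs over the $m$ for which $2^mh$ is a scale.

**Proposition 2.** *Under Assumptions 1 and 2, let $A\ge A_0p$, where $A_0$ depends only on $d,M_0,M_1,M_2,\tilde M$. There is $C_2$ such that the following hold for large $n$.*

(i) *With the rule $\Lambda_s$, $R_n(\hat a_n,0)\le C_2\Psi_n$. If $p<p_2$, then $R_n(\hat a_n,\nu)\le C_2\phi_n(\nu)$ for all $0\le\nu\le1$.*

(ii) *With the rule $\hat\Lambda$, $R_n(\hat a_n,0)\le C_2\Psi_n$ if $p>p_1$, and $R_n(\hat a_n,0)\le C_2\phi_{n/\log n}(0)$ if $p\le p_1$.*

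**Corollary 1.** *Under Assumptions 1 and 2, with $s>1+1/q$,*
$$\inf_{\hat a}R_n(\hat a,0)\asymp\inf_{\hat a}R^c_n(\hat a)\asymp\Psi_n.$$
*For $p>p_1$, this order is attained by an estimator that uses neither $q$ nor $s$, but only the bound $s<d+1$. For $p<p_2$, $\inf_{\hat a}R_n(\hat a,\nu)\asymp\phi_n(\nu)$ uniformly in $0\le\nu\le\nu_0$.*

**Remark.** For $q=p$ and fixed $\nu>0$, Proposition 2(i) gives back the upper bound of Hoffmann (1999). By Corollary 1, his rate persists at $\nu=0$ exactly when $p<2+1/s$.

## 4. Lower bounds; proof of Proposition 1

### 4.1. Plan of the proof

Throughout this section $b=0$.

#### 4.1.1. The hypotheses

Take an orthonormal wavelet of class $\mathscr C^{d+3}$ supported in $[0,2^m]$, for some integer $m$. Mapping $[0,2^m]$ affinely onto a dyadic interval $I$ gives a multiple $\psi_I$ of a basis element, which we normalize by $\|\psi_I\|_\infty=1$. These functions are orthogonal and have mean zero. With $\theta_I(f)=\int f\psi_I/\int\psi_I^2$,
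$$\sum_I|I|\,|\theta_I(f)|^p\le C\int|f|^p.\tag{4.1}$$
For $p\ge2$, this follows by interpolation between Bessel's inequality and the obvious bound for $p=\infty$. For $p<2$, it holds by Hölder's inequality if the sum is restricted to one length.

Let $D^*$ be the middle third of $[x_0,1]$, and let $\kappa>0$ be small. Let $\mathscr V$ be the set of functions $a=1+\sum\theta_I\psi_I$, with $I\subset D^*$, $|I|\ge n^{-1/3}$ and $|\theta_I|\le\kappa|I|^{s'}$. Since $s'>1$,
$$|a-1|+|a'|\le C\kappa,\qquad|a''|\le Cn^{1/3},\qquad|a'''|\le Cn^{2/3}.\tag{4.2}$$

#### 4.1.2. Testing one bump

Let $a_0$ and $a_1=a_0+\delta\psi_I$ belong to $\mathscr V$, with $|I|=h$ and $\delta>0$. Write $P_j$ for the two laws, $p^j(x,y)$ for the transition densities over time $1/n$, and KL for the Kullback–Leibler divergence.

**Lemma 1.** $\mathrm{KL}(p^1(x,\cdot),p^0(x,\cdot))\le C\delta^21_{3I}(x)+Ce^{-cnh^2}$.

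**Lemma 2.** *There is $c_*>0$ with the following property. Let $h\le\ell\le1$, $0<\rho\le1/2$ and $nh\ell\delta^2\le c_*\log(1/\rho)$. Suppose that $\nu=0$, or that $\rho=1/2$ and $\nu\le c_*\ell$. Put $G_I=\{D_0=D,\ I\subset D_\nu\}$. Then every test $\varphi=\varphi(X^{(n)})\in\{0,1\}$ satisfies*
$$(1-\rho)P_0(\varphi=1,G_I)+\rho P_1(\varphi=0,G_I)\ge c\rho\ell.$$

#### 4.1.3. Bounds on the risk

Let $\mathscr S$ be a set of dyadic lengths $h\ge n^{-1/3}$ whose largest element tends to $0$. If $p<2$, let it have only one element. Suppose that $\delta_h=\kappa h^s\rho_h^{-1/q}$, where $(\ell_h,\rho_h,\delta_h)$ satisfies the conditions of Lemma 2 and
$$\rho_h\ge h,\qquad\sum_{h\in\mathscr S}h/\rho_h\le2.$$
For $I\subset D^*$ with $|I|=h\in\mathscr S$, draw independent Bernoulli$(\rho_h)$ variables $\epsilon_I$. Put $a_\epsilon=1+\sum\epsilon_I\delta_{|I|}\psi_I\in\mathscr V$.

Call $\epsilon$ *admissible* if it has at most $4\rho_h/h$ non-zero entries of each length $h$. By (4.2) and (A.7), $a_\epsilon\in V$ for admissible $\epsilon$, if $\kappa$ is small. Fix $I$. By Chebyshev's inequality, with probability at least $1-\sum h/(4\rho_h)\ge1/2$ the other entries include at most $3\rho_h/h$ non-zero ones of each length. Both values of $\epsilon_I$ are then admissible.

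We may assume that $\hat a$ is bounded. Applying (4.1) to $(\hat a-a_\epsilon)1_{D_\nu}$ gives
$$1_{D_0=D}\int_{D_\nu}|\hat a-a_\epsilon|^p\ge c\sum_I|I|\,\big|\theta_I(\hat a)-\epsilon_I\delta_{|I|}\big|^p1_{G_I}.$$
Take expectations and integrate over the admissible $\epsilon$. For each $I$, apply Lemma 2 to the test $1\{\theta_I(\hat a)>\delta_{|I|}/2\}$. There are at least $c/h$ intervals of length $h$, so
$$\sup_{a\in V}\mathrm E\Big(1_{D_0=D}\int_{D_\nu}|\hat a-a|^p\Big)\ge c\sum_{h\in\mathscr S}\delta_h^p\rho_h\ell_h.\tag{4.3}$$
The left side is at most $R_n(\hat a,\nu)$. When $\nu=0$, it is also at most $R_n^c(\hat a)$.

#### 4.1.4. Completion of the proof

First take $\rho_h=1/2$ and $\ell_h=1/(nh^{2s+1})$. Let $\mathscr S$ consist of the $h$ with $h_n\vee(\nu/c_*)\le\ell_h\le1$. It is non-empty if $\nu\le\nu_0=c_*2^{-2s-1}$. Its elements satisfy $h\le h_n\le\ell_h$, and $nh\ell_h\delta_h^2\le4\kappa^2$. The right side of (4.3) has order
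$$n^{-r}\sum_h\ell_h^{1-r}\asymp\phi_n(\nu).$$
If $p<2$, then $r<1$ and we keep only the largest $\ell_h$. This proves (i), and (ii) for $p<p_2$.

Now let $p\ge p_2$, $\nu=0$ and
$$H=(\log n/n)^{1/(2s'+2)}.\tag{4.4}$$
For dyadic $h$ with $H\le h\le H^{1-1/(2q(s+1))}$, take $\ell_h=h$ and $\rho_h=H(h/H)^{q(s+1)}$. Then $h\le\rho_h\le H^{1/2}$, $\sum h/\rho_h\le2$ and $\delta_h=\kappa H^{s'+1}/h$. Thus $nh\ell_h\delta_h^2=\kappa^2\log n\le c_*\log(1/\rho_h)$ for small $\kappa$. The right side of (4.3) is
$$cH^{s'p+2}\sum_h(h/H)^{p_2-p}\asymp\Psi_n.\qquad\square$$

### 4.2. Proof of Lemma 1

Let $F_x(y)=\int_x^y1/\sigma$ and $g=a''/8-3(a')^2/(32a)$, and let $B$ be a standard Brownian bridge. For a smooth coefficient and zero drift, the transition density over time $1/n$ is (Dacunha-Castelle and Florens-Zmirou 1986)
$$\sqrt{\frac n{2\pi}}\,\frac{\sigma(x)^{1/2}}{\sigma(y)^{3/2}}\,e^{-nF_x(y)^2/2}\,\mathrm E\exp\Big(\frac1n\int_0^1g\circ F_x^{-1}\big(uF_x(y)+n^{-1/2}B_u\big)\,du\Big).$$
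On passing from $a_0$ to $a_1$:

- $\log\sigma$ changes by at most $C\delta$;
- $F_x(y)$ changes by at most $C\delta(|y-x|\wedge h)$, and $F_x^{-1}$ by at most $C\delta h$;
- $g$ changes by at most $C\delta h^{-2}\le C\delta n$.

Also $|g'|\le Cn$ by (4.2). Hence $Z=\log(p^1/p^0)$ satisfies $|Z|\le C\delta(1+n(y-x)^2)$, and $\int(p^0+p^1)Z^2\,dy\le C\delta^2$ by (A.1).

The divergence is at most $\int|p^1-p^0||Z|\,dy$. Since $|p^1-p^0|\le(p^0+p^1)|Z|$, this is at most $C\delta^2$. If $x\notin3I$, the two diffusions have the same law until they hit $I$, so $\int|p^1-p^0|\,dy\le Ce^{-cnh^2}$. The Schwarz inequality completes the proof. $\square$

### 4.3. Proof of Lemma 2

Let $y=\sup I$. Let $\tau$ be the first observation time with $X_\tau\ge y+\ell$, capped at $\lfloor n/2\rfloor/n$. Let $\xi$ be the list of observations up to $\tau$, and $Q_j$ its law under $P_j$.

*Information before $\tau$.* Let $f$ vanish to the left of $5I$ and satisfy $f''=1_{5I}$. Since $nh^2\to\infty$, Itô's formula and (A.1) give
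$$\mathrm E_1\big(f(X_{(i+1)/n})-f(X_{i/n})\mid\mathscr F_{i/n}\big)\ge cn^{-1}1_{3I}(X_{i/n}).$$
The largest increment of the sample has mean at most $Cn^{-1/3}\le Ch$, by the bound on sixth moments. Hence $\mathrm E_1f(X_\tau)\le Ch\ell$. The mean number of observations in $3I$ before $\tau$ is therefore at most $Cnh\ell$. By Lemma 1 and the chain rule,
$$\mathrm{KL}(Q_1,Q_0)\le C(1+nh\ell\delta^2).$$

Let $\mathcal A$ be the event that $X_\tau\ge y+\ell$ and that some earlier observation is negative. It contains a fixed tube around a curve going from $x_0$ down to $-1$ and then up to $3$ before time $1/3$. So $Q_1(\mathcal A)\ge c_2>0$ by (A.2).

The $Q_1$-mean of $\log_+(dQ_1/dQ_0)$ is at most $\mathrm{KL}+1$. By Markov's inequality, $dQ_1/dQ_0\le\exp(2(\mathrm{KL}+1)/c_2)$ on a subset of $\mathcal A$ of $Q_1$-measure at least $c_2/2$. If $c_*$ is small, this bound is at most $C/\rho$. Hence
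$$\big((1-\rho)Q_0\wedge\rho Q_1\big)(\mathcal A)\ge c_3\rho.\tag{4.5}$$

*The path after $\tau$.* Let $\mathcal B$ be the event that, on $[\tau,1]$, the path stays above $y$ and reaches $[1,\infty)$. Then $D_0=D$ on $\mathcal A\cap\mathcal B$.

After $\tau$, the path is a Brownian motion run for a time between $M_0/2$ and $M_1$. By the reflection principle, a Brownian motion started above $y+\ell$ stays above $y$ until time $M_1$, and exceeds $y+1$ at time $M_0/2$, with probability at least $c\ell$. Thus $P_j(\mathcal B\mid\mathscr F_\tau)\ge c\ell$ on $\mathcal A$.

Since $a_0=a_1$ on $(y,\infty)$, the conditional law of the future, restricted to $\mathcal B$, is the same under both hypotheses. On $\mathcal A$, the two probabilities $P_0(\varphi=1,\mathcal B\mid\mathscr F_\tau)$ and $P_1(\varphi=0,\mathcal B\mid\mathscr F_\tau)$ are therefore functions of $\xi$ with sum at least $c\ell$. Integrating against the measure in (4.5) proves the lemma for $\nu=0$.

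*The case $\nu>0$.* The first Ray–Knight theorem (Revuz and Yor 1994, Chapter XI) concerns a Brownian motion run from $y-h$ until it hits $y+\ell$. It states that its local time at $y+\ell-z$, for $0\le z\le\ell+h$, is a two-dimensional squared Bessel process $(\zeta_z)$ started at $0$. By time change and scaling,
$$P_j(\mathcal A,\ \text{the local time at time }\tau\text{ is below }\nu\text{ somewhere on }I)\le P\Big(\min_{[1,2]}\zeta<M_1\nu/\ell\Big).$$
This is at most $c_3/4$ if $c_*$ is small. Remove this $\mathscr F_\tau$-event before taking the laws of $\xi$. With $\rho=1/2$, the left side of (4.5) remains at least $c_3/4$, and we conclude as before. $\square$

## 5. Upper bounds; proof of Proposition 2

We start with a result on gaps in the design, proved in Appendix 1. For convenience, continue the process and its observation after time $1$, with $b=0$.

Let $I$ be dyadic of length $h\le1/4$, and cut $U=7I$ into cells of length $h/(2d+1)$. Let $h\le\lambda\le1/2$ and $nh\lambda\ge1$. A time interval is *poor* if, during it, $X$ visits $U$ and some cell of $U$ receives at most $nh\lambda$ observations. A *$U$-event* is an event $E\in\mathscr F_\tau$, for some stopping time $\tau$, on which $\tau\le1$ and $X_\tau\in U$.

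**Proposition 3.**

(i) *If $S$ is a stopping time and $u\in(0,1]$ is $\mathscr F_S$-measurable, then on $\{X_S\in U\}$,*
$$P([S,S+u]\text{ is poor}\mid\mathscr F_S)\le C\lambda u^{-1/2}.$$

(ii) *If $x\in U$ and $\tau$ is the time at which the local time at $x$ reaches $\nu>0$, then $P(\tau\le1,\ [0,\tau]\text{ is poor})\le Ce^{-c\nu/\lambda}$.*

(iii) *For every $U$-event $E$,*
$$P(E,\ [0,1]\text{ is poor})\le C\lambda P(E)^{1/5}.$$

The point of (iii) is that $\lambda$ appears to the first power.

We assume $q<\infty$. If $q=\infty$, we use the embedding in $B_{sq\infty}(D)$ for a large finite $q$, which changes neither the estimator nor the rate.

### 5.1. Unavailable scales

Let $I$ have length $h\le1/\log n$. Let $\Omega(I,K)$ be the event that the range $X([0,1])$ has length at least $3/\log n$ and meets $I$, and that no neighbour of $I$ is $K$-full. This event increases with $K$. Put
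$$w(\ell,h)=(1\wedge\ell)\Big(1\wedge\frac\ell{h\vee\nu}\Big)^p.$$

**Lemma 3.** *Let $\ell=K/(nh)$. Then $P(\Omega(I,K))\le Ce^{-ch/\ell}$. If $x\in I$ and $E$ is a $7I$-event or the sure event, then*
$$P(\Omega(I,K),\ L^x\ge\nu,\ E)\le Cw(\ell,h)P(E)^{1/15}.$$

**Proof.** Both claims are trivial if $\ell\ge1/2$. Otherwise put $\lambda=\ell\vee h$. On $\Omega=\Omega(I,K)$ the interval $[0,1]$ is poor. Proposition 3(iii) gives
$$P(\Omega\cap E)\le C\lambda P(E)^{1/5},$$
where the sure event is replaced by the event that $7I$ is visited. Applying (iii) to the event in (ii) gives
$$P(\Omega,L^x\ge\nu)\le C\lambda e^{-c\nu/\lambda}.$$

Next we show that $P(\Omega)\le C\lambda e^{-ch/\ell}$. We may assume $h>\ell$. On $\Omega$, the range covers a neighbour $I'$ of $I$. If $I$ has two neighbours, this holds because the range has length at least $3h$. If $I$ is at an end of $D$, it holds because the range contains $x_0$.

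Let $\tau$ be the time at which $I'$ becomes covered. Let $E'$ be the event that $\tau\le1$ and some cell of $I'$ has received at most $K$ observations by time $\tau$. On $E'$, the path went from the midpoint of that cell, after first hitting it, to its boundary within time $2K/n$. So $P(E')\le Ce^{-cnh^2/K}$ by (A.1). Since $E'$ is a $7I$-event, (iii) gives the claim.

The geometric mean of the three bounds is at most $C\lambda e^{-ch/\ell-c\nu/\lambda}P(E)^{1/15}$. Finally,
$$\lambda e^{-ch/\ell-c\nu/\lambda}\le C\ell\,(\ell/\lambda)^p\big(\lambda/(\lambda\vee\nu)\big)^p=Cw(\ell,h).\qquad\square$$

### 5.2. Decomposition of the risk

*Approximation.* Put $z=\delta/h^s$ and $\beta_I=\inf_P\sup_{3I\cap D}|a-P|$. By (A.8),
$$h\,\#\{I:\ |I|=h,\ \beta_I>c_1\delta\}\le C(1\wedge z^{-q}),\tag{5.1}$$
and this set is empty unless $h\le Cz^{-q}$.

*Noise.* On $\{X_{i/n}\in D\}$, the variable $Y_i$ has a bounded conditional exponential moment, by (A.1). Since $a$ is Lipschitz, Itô's isometry gives $|\mathrm E(Y_i\mid\mathscr F_{i/n})-a(X_{i/n})|\le Cn^{-1/2}$, which is $o(\delta)$.

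Call a cell $J$ *$K$-noisy* if it contains more than $K$ observations and $|\bar Y_{J,K}-\int a\,d\mu_{J,K}|>c_1\delta$. Bernstein's inequality for martingales, applied along the successive visits to $J$, gives
$$P(J\text{ is }K\text{-noisy})\le2e^{-cK\delta^2},\tag{5.2}$$
with $c$ depending only on $d,M_0,M_1,M_2,\tilde M$. This event is determined at the time of the $(K+1)$th observation in $J$. It is therefore a $U$-event whenever $J\subset U$.

Let $\mathcal G$ be the event that the range has length at least $3/\log n$, and that for no accuracy is a cell of an interval of length at least $1/n$ $K^*$-noisy. By (A.2) and (5.2), $P(\mathcal G^c)\le Cn^{-p}$ if $A_0$ is large.

*Thresholds.* On $\mathcal G$, both rules satisfy, at every scale,
$$1\vee\frac{\log z-C}s\le\Lambda(h,\delta)\le C\log n,\qquad\Lambda(h/2,\delta)\le\Lambda(h,\delta)+d+1.\tag{5.3}$$
Only the lower bound for $\hat\Lambda$ needs an argument. On $\mathcal G$, a flagged interval has $\beta_I>c_1\delta$, so (5.1) gives $\hat\rho(2^mh,\delta)\le C2^{ms}/z$. Hence
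$$m+\log(1/\hat\rho)\ge m+s^{-1}\log(1/\hat\rho)\ge(\log z-C)/s.$$
Also $\log n\ge(\log z-C)/s$, because $h\ge1/n$.

*Aggregation.* Suppose that $|\check a_{\delta_j}(x)-a(x)|\le\delta_j$ for all $j<k$. Projecting onto an interval that contains $a(x)$ does not increase the distance to $a(x)$. By induction, $|\tilde a_{k-1}(x)-a(x)|\le\delta_{k-1}$, and hence $|\hat a_n(x)-a(x)|\le6\delta_k$. It follows that
$$|\hat a_n-a|^p\le\delta_{k_n}^p+6^p\sum_\delta\delta^p1\{|\check a_\delta-a|>\delta\}.$$

Let $x\in D_0$ and work on $\mathcal G$. By the first part of Lemma 3, the largest scale is unavailable at $x$ with probability at most $Ce^{-c\log^3n}$. If the scale $h$ is selected, then $\Omega(I(x,h/2),K(h/2,\delta))$ occurs. Moreover, with $I=I(x,h)$ and $K=K(h,\delta)$, inequality (3.2) gives
$$|\check a_\delta(x)-a(x)|\le\beta_I+C_d\Big(\beta_I+\max_J\Big|\bar Y_{J,K}-\int a\,d\mu_{J,K}\Big|\Big),$$
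where $J$ runs over the cells of the neighbour used. An error larger than $\delta$ thus requires that $\beta_I>c_0\delta$ or that one of these cells is $K$-noisy. Write
$$\Omega_{h,\delta}(x)=\mathcal G\cap\{L^x\ge\nu\}\cap\Omega(I(x,h/2),K(h/2,\delta)).$$
Since $\hat a_n$ is bounded, we obtain
$$\mathrm E\int_{D_\nu}|\hat a_n-a|^p\le Cn^{-p/2}\log^{3p}n+C\sum_{h,\delta}\delta^p(\mathsf B_{h,\delta}+\mathsf N_{h,\delta}),\tag{5.4}$$
where
$$\mathsf B_{h,\delta}=\int_D1\{\beta_{I(x,h)}>c_0\delta\}\,P(\Omega_{h,\delta}(x))\,dx,$$
$$\mathsf N_{h,\delta}=\int_DP\big(\Omega_{h,\delta}(x),\ \text{a neighbour of }I(x,h)\text{ has a }K(h,\delta)\text{-noisy cell}\big)\,dx.$$
The first term of (5.4) is negligible, because $r<p/2$.

### 5.3. Summation

Put $w_{h,\delta}(\Lambda)=w(\Lambda/(nh\delta^2),h)$, so that $w_{h,\delta}(\Lambda)\le\Lambda^{p+1}w_{h,\delta}(1)$. Let
$$\gamma_0=\max\Big(\frac p{2s+1},\frac{p-1}{s+1}\Big)=p-2(r\wedge r_1).$$
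Then $\gamma_0<p$, and $\gamma_0<q$ if $p<p_2$.

**Lemma 4.** *For $m>0$, summing over dyadic $h\le1$,*
$$\sum_hh^{sp}\,w\big(1/(mh^{2s+1}),h\big)\le C\phi_m(\nu).\tag{5.5}$$
*For $\gamma>\gamma_0$,*
$$\sum_{h,\delta}\delta^pw_{h,\delta}(1)(1\wedge z^{-\gamma})\le C\phi_n(\nu).\tag{5.6}$$

**Proof.** With $\ell=1/(mh^{2s+1})$ we have $h^{sp}=(m\ell)^{-r}$, and $\ell<h_m$ implies $h>h_m$. The sum in (5.5) is therefore at most
$$m^{-r}\sum_\ell\ell^{-r}(1\wedge\ell)\Big(1\wedge\frac\ell{h_m\vee\nu}\Big)^p,$$
where $\ell$ runs through a geometric sequence. Since $p>r$, (5.5) follows.

For (5.6), group the terms according to the dyadic block containing $z$. For given $h$, each block contains at most one accuracy. By (5.5) with $m=nz^2$, the sum is at most
$$C\sum_{z\text{ dyadic}}z^p(1\wedge z^{-\gamma})\,\phi_{nz^2}(\nu).$$
From the definition of $\phi$, we have $\phi_{nz^2}\le z^{-2r}\phi_n$ for $z\le1$, and $\phi_{nz^2}\le C(1+\log z)z^{-2(r\wedge r_1)}\phi_n$ for $z\ge1$. Both resulting series converge. $\square$

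*The noise term.* The neighbours of $I(x,h)$ lie in $7I(x,h/2)$. Sum over the possible values $\Lambda$ of the threshold, and use (5.2), (5.3) and Lemma 3. For $A_0$ large,
$$\mathsf N_{h,\delta}\le C\sum_{\Lambda\ge1\vee(\log z-C)/s}w_{h,\delta}(\Lambda+d+1)\,e^{-cA\Lambda}\le Cw_{h,\delta}(1)(1\wedge z^{-p}).$$
By (5.6), the noise contributes at most $C\phi_n(\nu)$ to (5.4), for both rules and every $p$.

*The bias term for $\Lambda_s$, when $p<p_2$.* Choose $\gamma\in(\gamma_0,q)$. By Lemma 3 and (5.1),
$$\mathsf B_{h,\delta}\le Cw_{h,\delta}(1)(1+\log_+z)^{p+1}(1\wedge z^{-q})\le Cw_{h,\delta}(1)(1\wedge z^{-\gamma}).$$
Now (5.6) proves Proposition 2(i) for $p<p_2$.

*A bias bound for both rules.* Since $\Lambda\le C\log n$,
$$\mathsf B_{h,\delta}\le Cw_{h,\delta}(\log n)(1\wedge z^{-q})\,1\{h\le Cz^{-q}\}.\tag{5.7}$$
The weight $w_{h,\delta}(\log n)$ is $w_{h,\delta}(1)$ with $n$ replaced by $\bar n=n/\log n$. For $p<p_2$, (5.6) therefore gives the bound $C\phi_{\bar n}(\nu)$. This proves (ii) for $p\le p_1$.

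Now let $p\ge p_2$ and $\nu=0$, and recall $H$ from (4.4). We sum (5.7) over three ranges of $z$.

- The terms with $z\le1$ contribute at most $C\bar n^{-r_1}\le CH^{s'p+2}$, as in Lemma 4.
- By (5.5), the terms with $1\le z\le H^{-1/q}$ contribute at most $C\bar n^{-r_1}\sum_zz^{(p-p_2)/(s+1)}$. This is $O(H^{s'p+2})$ if $p>p_2$, and $O(H^{s'p+2}\log n)$ if $p=p_2$.
- For $z>H^{-1/q}$ we use $w(\ell,h)\le\ell$. The contribution is at most
$$C\sum_zz^{p-q}\sum_{h\le Cz^{-q}}\frac{h^{sp-2s-1}}{\bar nz^2}\le\frac C{\bar n}\sum_zz^{-qs'(p-2)}\le CH^{s'p+2}.$$

This proves (i) and (ii) for $p\ge p_2$.

### 5.4. The rule $\hat\Lambda$ for $p_1<p<p_2$

Here $\nu=0$, and it remains to show that $\sum\delta^p\mathsf B_{h,\delta}\le Cn^{-r_1}$.

*Reduction to nearly critical pairs.* Put $y=1/(nh^2\delta^2)$. Then $h^{2s+2}=1/(nz^2y)$, and so
$$\delta^pw_{h,\delta}(1)\le n^{-r_1}z^{p-2r_1}y^{1-r_1}(1\wedge y)^p.\tag{5.8}$$
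We have $1<r_1<p$ and $0<p-2r_1<q$, and there are $O(\log^2n)$ pairs $(h,\delta)$. Let $\eta>0$ be small. By (5.7) and (5.8), the pairs with $z$ or $y$ outside $[n^{-\eta},n^\eta]$ contribute $o(n^{-r_1})$. For the other pairs,
$$h=h_nn^{O(\eta)},\qquad\delta=h_n^sn^{O(\eta)},\qquad K^*/n=h_n^2n^{O(\eta)}.$$

Since $s>1+1/q\ge2/q$, we can choose $\theta\in(s/s',2)$. Let $h'\asymp h_n^\theta$ be dyadic. There is $\alpha>0$ such that, for every small $\eta$,
$$h'\le h\le n^{-2\alpha},\qquad\lambda':=h'\vee\frac{K^*}{nh'}\le n^{-3\alpha}.$$
Moreover, by (A.8), every interval $I'$ of length $h'$ has $\beta_{I'}\le C(h')^{s'}\le c_1\delta$.

*Rough intervals are flagged.* Call $I$ *rough* if $|I|=h$ and $\beta_I>c_0\delta$. By Chebyshev's alternation theorem there are $d+2$ points $x_j\in3I\cap D$ such that $\max_j|a(x_j)-P(x_j)|\ge\beta_I$ for every polynomial $P$. Choose dyadic intervals $I_j\subset3I$ of length $h'$ containing them, and call these the *witnesses* of $I$.

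On $\mathcal G$, a rough interval whose witnesses are all $K^*$-full is flagged. Indeed, suppose that $P$ passes the test, and let $P_j$ attain $\beta_{I_j}$. Then $|\int(P-P_j)\,d\mu_{J,K^*}|\le4c_1\delta$ on the cells of $I_j$. By (3.2), $|P(x_j)-a(x_j)|\le(4C_d+1)c_1\delta=c_0\delta$ for all $j$, which is a contradiction.

*Ranking.* On each side of $x_0$, rank the rough intervals $k=1,2,\dots$ by the distance of their midpoints from $x_0$. Those with $kh\le n^{-\alpha}$ have total length at most $2n^{-\alpha}$. By Lemma 3 with $\Lambda\le C\log n$, and by (5.8), they contribute $n^{-r_1-\alpha+O(\eta)}$. This is negligible for small $\eta$.

Let $I$ have rank $k$ with $kh>n^{-\alpha}$. Let $I^-$ be one of its halves, and $\tau$ the hitting time of $7I^-$. Consider the rough intervals on the same side with ranks in $[k/4,k/2]$. Each of their witnesses $I_j$ lies between $x_0$ and $7I^-$, and $7I_j$ is at distance at least $kh/4$ from $7I^-$.

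Let $S$ be the hitting time of $7I_j$ and $v=n^{-3\alpha}$. By (A.1), $P(\tau\le S+v)\le Ce^{-cn^\alpha}$. By Proposition 3(i), applied with $7I_j$ and $\lambda'$, the interval $[S,S+v]$ is poor with probability at most $C\lambda'v^{-1/2}$. Hence
$$P(\tau\le1,\ I_j\text{ is not yet }K^*\text{-full at time }\tau)\le Cn^{-\alpha}.$$

Let $E$ be the event that $\tau\le1$ and that at least half of these rough intervals have a witness which is not yet $K^*$-full at time $\tau$. This is a $7I^-$-event, and $P(E)\le Cn^{-\alpha}$ by Markov's inequality. On $(\mathcal G\cap\{\tau\le1\})\setminus E$ we have $\hat\rho(h,\delta)\ge kh/10$, and so $\hat\Lambda(h/2,\delta)\le C\log(e/(kh))$.

Apply Lemma 3 once with this threshold and the sure event, and once with the threshold $\lceil\log n\rceil$ and $E$. For $x\in I^-$ we get
$$P(\Omega_{h,\delta}(x))\le Cw_{h,\delta}(1)\Big(\log^{p+1}\frac e{kh}+n^{-\alpha/15}\log^{p+1}n\Big)\le Cw_{h,\delta}(1)\log^{p+1}\frac e{kh}.$$
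Let $\rho$ be the total length of the rough intervals and let $\gamma\in(\gamma_0,q)$. By (5.1),
$$h\sum_{k\le\rho/h}\log^{p+1}\frac e{kh}\le C\rho^{\gamma/q}\le C(1\wedge z^{-\gamma}).$$
By (5.6), the remaining contribution is at most $C\phi_n(0)\le Cn^{-r_1}$. This completes the proof of Proposition 2. $\square$

## 6. Further remarks

### 6.1. Where the new rates come from

One might attribute the slower rates to the two ends of the range. The bound for $R_n^c$ shows that they persist when the path covers $D$. The paths used in Lemma 2 cross a bump, move away from it and never return, leaving a gap in the interior of the range.

### 6.2. What is not proved

We have kept the condition $s>1+1/q$. For $p\le p_1$, our bound for the adaptive estimator exceeds the minimax order by a power of $\log n$, and we do not claim that this is necessary. The sharp dependence on $\nu$ is obtained for $R_n(\cdot,\nu)$ with $p<p_2$. For the risk conditioned on $\{D_\nu=D\}$, with $\nu>0$ tending to $0$, we give only an upper bound.

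## Appendix 1

### A.1. Three estimates on the path

Let $S$ be a stopping time, $0<v\le1$, and $R$ a fixed constant.

On $\{|X_S|\le R\}$, Gronwall's lemma and the exponential martingale inequality give
$$P\Big(\sup_{t\le v}|X_{S+t}-X_S|\ge z\ \Big|\ \mathscr F_S\Big)\le Ce^{-cz^2/v}.\tag{A.1}$$

Next, let $F$ be a primitive of $1/\sigma$. It is bi-Lipschitz, uniformly over $V$. The process $F(X)$ has unit diffusion coefficient and drift $b/\sigma-\sigma'/2$, which is bounded while $|X|\le R+1$. The corresponding stopped Girsanov density and its inverse have bounded moments of all orders.

Let $\Gamma$ be a set of paths $[0,v]\to[-R,R]$, possibly depending on $\mathscr F_S$. Let $\mathsf p=P(X_{S+\cdot}\in\Gamma\mid\mathscr F_S)$. Let $\mathsf w$ be the probability of $\Gamma$ for $F^{-1}(B)$, where $B$ is a Brownian motion started at $F(X_S)$. Hölder's inequality gives
$$\mathsf p\le C\mathsf w^{9/10},\qquad\mathsf w\le C\mathsf p^{9/10}.\tag{A.2}$$

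Finally, for an interval $U\subset[-1,2]$,
$$P(X\text{ avoids }U\text{ on }[S,S+v]\mid\mathscr F_S)\le C\operatorname{dist}(X_S,U)\,v^{-1/2}.\tag{A.3}$$
To see this, let $z_t=\operatorname{dist}(X_{S+t},U)$ and $\varrho=c\sqrt v$ with $c$ small. We may assume $z_0<\varrho$. While $0<z_t<\varrho$, the process $z_t(2\varrho-z_t)$ has drift at most $-M_0/2$. Stop it on leaving $(0,\varrho)$ or at time $v$. The conditional probability of exit at $\varrho$ is at most $2z_0/\varrho$, and that of no exit is at most $4\varrho z_0/(M_0v)$.

### A.2. Proof of Proposition 3

#### A.2.1. Proof of (i) and (ii)

It suffices to treat one cell $J$. Put $S_1=S$, and let $S_{i+1}$ be the first visit to $U$ at or after $S_i+2\lambda^2$.

Replace $F(X)$ after $S_i$ by a Brownian motion. Let $Z$ count the observation times in $[S_i+\lambda^2,S_i+2\lambda^2)$ at which it lies in $F(J)$. Since $\lambda\ge h$ and $n\lambda^2\ge1$, we have $\mathrm EZ\asymp nh\lambda$. Since $nh\lambda\ge1$,
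$$\mathrm EZ^2\le\mathrm EZ\Big(1+C\sum_{k\le n\lambda^2}h\sqrt{n/k}\Big)\le C(\mathrm EZ)^2.$$
Apply the Paley–Zygmund inequality, and then (A.2) with $R$ large. Given $\mathscr F_{S_i}$, with probability at least $c$, the cell $J$ receives at least $cnh\lambda$ observations during $[S_i,S_i+2\lambda^2)$.

Let $N$ be the first index such that $J$ receives more than $nh\lambda$ observations during $[S,S_N+2\lambda^2)$. Then $\mathrm E(N\mid\mathscr F_S)\le C$ and $\{N\ge i\}\in\mathscr F_{S_i}$.

By (A.1) and (A.3), $P(S_{i+1}-S_i>2\lambda^2+v\mid\mathscr F_{S_i})\le C\lambda v^{-1/2}$. Integrating in $v$ gives $\mathrm E((S_{i+1}-S_i)\wedge u\mid\mathscr F_{S_i})\le C\lambda\sqrt u$. Therefore
$$P(S_{N+1}-S>u\mid\mathscr F_S)\le u^{-1}\mathrm E\Big(\sum_{i\le N}(S_{i+1}-S_i)\wedge u\ \Big|\ \mathscr F_S\Big)\le C\lambda u^{-1/2},$$
which proves (i).

The local time at $x\in U$ grows only during the windows $[S_i,S_i+2\lambda^2]$. By Tanaka's formula, its conditional mean increase in each window is at most $C\lambda$. So its mean increase on $[S,S_{N+1}]$ is at most $C'\lambda/2$, for some constant $C'$. With conditional probability at least $1/2$, $J$ thus receives more than $nh\lambda$ observations before the local time has grown by $C'\lambda$. Apply this at the first visit to $x$, and at the times when the local time reaches $C'\lambda,2C'\lambda,\dots$. This proves (ii).

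#### A.2.2. Late first visits

Let $0\le t_0<t_1\le1$ and $u=t_1-t_0$. Let $T$ be the first visit to $U$ at or after $t_0$. We claim that, for $0<v\le u$,
$$P(t_1-v\le T\le t_1\mid\mathscr F_{t_0})\le C(v/u)^{3/4}.\tag{A.4}$$
We may assume $\theta=v/u\le1/4$. Put $v'=u\theta^{1/6}\in[2v,u]$ and consider the window $[t_1-v',t_1]$.

The density at time $t$ of a Brownian hitting time is at most $C/t$, whatever the starting point. By (A.2), the paths that stay in $[-3,4]$ during the window contribute at most $C(v/v')^{9/10}=C\theta^{3/4}$. Any other path in the event moves by at least $1$ within the window, after its first visit to $[-2,3]$ in the window. By (A.1), this has probability at most $Ce^{-c/v'}\le C\theta^{3/4}$. This proves (A.4).

Now apply (i) at time $T$, and sum (A.4) over dyadic values of $t_1-T$. We obtain
$$P([t_0,t_1]\text{ is poor},\ T\ge t_1-v\mid\mathscr F_{t_0})\le C\lambda v^{1/4}u^{-3/4}.\tag{A.5}$$
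In particular,
$$P([t_0,t_1]\text{ is poor}\mid\mathscr F_{t_0})\le C\lambda u^{-1/2}.\tag{A.6}$$

#### A.2.3. Proof of (iii)

Let $\varepsilon=P(E)$ and $v=(\varepsilon\vee\lambda)/2$. If $E$ occurs and $[0,1]$ is poor, one of three cases holds.

1. We have $\tau\le1-v$. Then $[\tau,\tau+v]$ is poor. By (i), this case has probability at most $C\lambda\varepsilon v^{-1/2}$.
2. The first visit to $U$ occurs at or after $1-v$. By (A.5), this case has probability at most $C\lambda v^{1/4}$.
3. The set $U$ is visited before $1-v$, and $\tau>1-v$. Then both $[0,1-v]$ and $[1-v,1]$ are poor. By (A.6), used twice, this case has probability at most $C\lambda^2v^{-1/2}$.

The total is at most $C\lambda(\varepsilon\vee\lambda)^{1/4}$, which suffices if $\varepsilon\ge\lambda$. Otherwise the probability is at most $\min(\varepsilon,C\lambda^{5/4})\le C\lambda\varepsilon^{1/5}$. $\square$

### A.3. Wavelets and Besov spaces

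For a compactly supported orthonormal wavelet basis of regularity greater than $s$, the norm of $B_{sq\infty}(\mathbb R)$ is equivalent to (Meyer 1990)
$$\|\alpha_{0\cdot}\|_{\ell^q}+\sup_{j\ge0}2^{j(s+1/2-1/q)}\|\alpha'_{j\cdot}\|_{\ell^q},\tag{A.7}$$
where $\alpha_{0k}$ are the scaling coefficients and $\alpha'_{jk}$ the wavelet coefficients.

Let $q<\infty$ and $a\in V$. Extend $a|_D$ to $\mathbb R$ with norm at most $2M_3$. Write the extension as the sum of its layers $a_j$, $j\ge-1$, in a basis of class $\mathscr C^{d+3}$. For $k\in\{0,d+1\}$, compact support and (A.7) give
$$\Big(h\sum_{|I|=h}\sup_{3I}|a_j^{(k)}|^q\Big)^{1/q}\le C2^{j(k-s)}(1\vee h2^j)^{1/q}.$$
On each $3I$, approximate $a_j$ by a Taylor polynomial if $h2^j\le1$, and by $0$ otherwise. Since $1/q<s<d+1$, Minkowski's inequality and two geometric series yield
$$h\sum_{|I|=h}\beta_I^q\le Ch^{sq}.\tag{A.8}$$
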